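# ACE: Four Value Heads Certify Exploration under Verifiable Rewards and Linear Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Disagreement among the heads of a critic is a cheap exploration signal for Reinforcement Learning with Verifiable Rewards (RLVR). It is hard to justify, because the heads are trained on data that their own randomness selected. We introduce **Agreement-Certified Exploration (ACE)**, which trusts the critic only when all heads agree on the same integer and explores otherwise. We assume deterministic integer rewards, an optimal value function that is linear in frozen features, and a critic that reveals only its verdicts.

We bound the probability of a wrong verdict under arbitrary adaptive queries. The bound holds for any trainable backbone whose training is rotation symmetric across heads, which includes SGD. With **four heads**, initialized once and trained by SGD, ACE with high probability never issues a wrong verdict and makes polynomially many suboptimal rollouts over an infinite stream of prompts. For fixed $K\ge4$ heads and fixed confidence, this number is $O(D(HD)^{2/(K-3)})$, where $H$ is the response length and $D$ is the trace of the prior covariance. Logarithmically many heads give the optimal $O(D)$.

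For ACE with linear gradient-trained heads, we prove a matching lower bound. With **three heads**, no tolerance schedule gives both reliable verdicts and a bound depending only on $D$ and $H$.

## 1 Introduction

In RLVR, a language model is rewarded only when a verifier accepts its finished response. On a hard prompt almost every response fails, so the model must decide which prefixes deserve another attempt. Count-based methods answer this question with guarantees, but they maintain a $d\times d$ covariance matrix of the features. Dai et al. (2025) proposed to replace the matrix by a few value heads on a shared backbone, and to explore where the heads disagree. In their experiments two heads gave almost no gain, while four did about as well as sixteen.

Available theory does not cover such a critic. The consistency theorem of Dai et al. lets the number of heads tend to infinity. Its limit also vanishes when all heads see all the data, as in their main four-head run. Guarantees for ensemble sampling with $d$-dimensional features and general action sets use more than $d$ members, and $d/2$ members can incur linear regret (Janz et al., 2026; Hwang and Oh, 2026). Analyses of neural ensembles typically fix the training data or take the infinite-width limit (Ciosek et al., 2020; Zanger et al., 2026).

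The obstacle is adaptivity. With $K\ll d$ heads, there are many inputs on which all heads agree and all are wrong. A search steered by those heads might find one.

In this work we show that verifiable rewards remove this obstacle. The best reward reachable from a prefix is an integer. **Agreement-Certified Exploration (ACE)** therefore asks the heads to agree on an integer, and passes only that integer, or an abstention, to the search. To produce a wrong verdict, the error vector of the heads must point along the all-ones direction. We prove that the verdicts effectively conceal this direction, however the queries are chosen.

Our results assume that the optimal value function is linear in frozen features (Assumption 2.1).

1. Theorem 3.1 bounds the probability of any wrong verdict. Only abstentions contribute to the bound. It does not depend on the dimension, the number of correct verdicts or the trainable architecture.
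2. Theorem 3.2 turns this certificate into deep exploration. Every suboptimal rollout is paid for by training loss.
3. Theorem 4.1 gives a polynomial mistake bound for four SGD-trained heads, with no covariance matrix, replay or re-randomization.
4. Theorem 4.2 shows that, for ACE with linear gradient-trained heads, the bound is tight for every fixed $K\ge4$ and has no counterpart for $K\le3$.

Theorem 4.3 allows a small error in realizability. To our knowledge, these are the first exploration guarantees under linear realizability for a constant number of persistent, independently initialized heads, in any dimension. They concern ACE, and not the PPO bonus of Dai et al. The paper contains no experiments.

## 2 Preliminaries: RLVR and Multi-Head Critics

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1\in\mathbb R^K$ for the all-ones vector. For $v\in\mathbb R^K$, we write $|v|=\|v\|/\sqrt K$ for its root mean square.

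### 2.1 Reinforcement Learning with Verifiable Rewards

Each prompt is the root of a finite tree of depth at most $H$. The other nodes are *prefixes*, each consisting of the prompt and a partial response. The children of a node append one allowed token. Leaves are complete responses, and each has a deterministic integer reward. Binary verifiers and counts of passed unit tests are examples.

Let $Q^\star(s)\in\mathbb Z$ be the largest reward of a leaf at or below $s$. A *rollout* is a path from a prompt to a leaf, and its reward is observed only at the end. It is *suboptimal* if that reward is less than $Q^\star$ of the prompt.

**Assumption 2.1 (Realizability).** There are known features $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|\le1$, a known matrix $\Sigma\succ0$ and an unknown vector $\theta$ such that, for every prefix $s$,
$$Q^\star(s)=\theta^\top\phi(s),\qquad \theta^\top\Sigma^{-1}\theta\le1 .$$

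We let $D\ge1$ be an upper bound on $\operatorname{tr}\Sigma$. If we only know that $\|\theta\|\le B$, we can take $\Sigma=B^2I$, which has trace $dB^2$. The features may come from any frozen network. We assume neither Bellman completeness nor coverage by a base policy.

### 2.2 Multi-Head Critics with Randomized Priors (Osband et al., 2018)

The $K$ heads form the vector
$$V(s)=W_0\phi(s)+U(s)\in\mathbb R^K .$$
The rows of $W_0$ are drawn once, independently, from $\mathcal N(0,\Sigma)$. The function $U$ is trainable.

All heads regress on the same label. Training on prefix $s$ with label $y$ gives the learner the pair $(s,z)$, where $z=y\mathbf 1-W_0\phi(s)$. The *loss* of this step is $|U(s)-z|^2=|V(s)-y\mathbf 1|^2$, measured before the update.

A *learner* is a random map $\mathcal A$ from the pairs $(s_i,z_i)$ received so far to a function $U$. Its randomness is independent of everything else. It may also use the public record of prompts, queries, verdicts and rewards. The function $U$ changes only at training steps.

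For an orthogonal $K\times K$ matrix $O$, let $\mathcal A^O$ be the learner that feeds $O^\top z_i$ to $\mathcal A$ and multiplies its output by $O$.

**Definition 2.2.** A learner is *isotropic* if $\mathcal A^O$ has the same law as $\mathcal A$ for every orthogonal $O$.

This condition is mild.

- **Gradient training is isotropic.** Take any shared backbone with a linear output layer, initialized at zero or with i.i.d. centered Gaussian entries. Train the output layer by SGD on the squared loss. Rotating the targets and the initial output layer rotates every later output layer and leaves the backbone gradients unchanged. The backbone may therefore use any optimizer.
- **Every learner can be made isotropic.** Replace $\mathcal A$ by $\mathcal A^R$, where $R$ is a private, uniformly random orthogonal matrix.

Randomly initialized linear heads $V=W\phi$ are the special case $U=(W-W_0)\phi$.

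## 3 ACE: Agreement-Certified Exploration

We first explain why disagreement alone cannot be trusted. Section 3.2 then gives the certificate, and Section 3.3 gives the search that uses it.

### 3.1 Challenge of Adaptive Queries for Multi-Head Critics

Consider a $K$-dimensional subspace of features on which $Q^\star=0$. Suppose the heads are linear on it, with an invertible weight matrix $P$ satisfying $\|P^{-1}\mathbf 1\|\le1$. The variance across heads is a quadratic form on this subspace, and its null space is the line through $P^{-1}\mathbf 1$.

An opponent who sees this variance at $K(K+1)/2$ suitable points learns the form, and hence the line. On that line lies a worthless prefix at which every head predicts exactly $1$. Adding heads does not help while $K<d$. A small ensemble that publishes its numerical disagreement can therefore be steered into a confident error.

### 3.2 Certification Guided by Agreement

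A *read* of prefix $s$ at tolerance $\tau\in(0,1/2)$ returns the *verdict*
$$
\begin{cases}
y & \text{if } |V(s)-y\mathbf 1|\le\tau\text{ for some }y\in\mathbb Z,\\
\perp & \text{otherwise.}
\end{cases}
$$
There is at most one such $y$. We call $\perp$ an *abstention*, and we call an integer verdict other than $Q^\star(s)$ *wrong*. Since
$$|V(s)-y\mathbf 1|^2=\operatorname{std}(V(s))^2+(\operatorname{mean}(V(s))-y)^2,$$
the test combines the disagreement signal of Dai et al. with a rounding check.

A *user* is any randomized procedure that adaptively requests reads, with tolerances of its choice, and training steps. It may know $\theta$, but it sees nothing of the critic except the verdicts. We use two properties of users.

- A user is *honest* if it supplies the label $Q^\star(s)$ at every training step that precedes the first wrong verdict.
- A read *costs* $\tau^{K-1}$. A user has *budget* $\beta$ if it makes a read only when the cost of that read, plus the costs of all earlier abstentions, is at most $\beta$.

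**Theorem 3.1 (Certification).** *Let Assumption 2.1 hold, let $K\ge2$, and let the learner be isotropic. For every honest user with budget $\beta$,*
$$\Pr(\text{a wrong verdict is ever issued})\le e^K\beta .$$

The learner may underfit, forget or collapse its representation. These failures can cause abstentions, but the bound continues to hold.

**Intuitions and Theoretical Foundation.** By rotation symmetry, we may replace $\mathbf 1$ by a secret random vector $c$ of the same length. The learner then fits the function $cQ^\star-W_0\phi$, in which the prior masks $c$. Until a wrong verdict occurs, the whole interaction can be simulated from this masked function, because the critic abstains exactly when its error exceeds $\tau$. A wrong verdict requires the error vector to lie within an angle of about $\tau$ of the line through $c$. The user must therefore guess a point on a sphere of dimension $K-1$, and every failed guess is an abstention. The proof is in Appendix A.

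### 3.3 Exploration Guided by Abstention

Fix tolerances $1/2>\tau_1\ge\tau_2\ge\cdots>0$. A rollout is *exploratory* if it encounters an abstention. After $m-1$ exploratory rollouts, ACE uses tolerance $\tau_m$. For each prompt it proceeds as follows.

- **Actor roll-out.** At the current node, the actor proposes an order on the children, for example by sampling tokens without replacement. Read the children in this order and move to the first one with verdict $\perp$. If there is none, move to a child with the largest verdict. Continue until a leaf is reached, and obtain its reward $r$.
- **Critic update.** If the rollout was exploratory, train on its *last* prefix with verdict $\perp$, using the label $r$.
- **Actor update.** Update the actor in any way that uses only the public record.

Prompts may be chosen by an adaptive adversary who sees the public record. ACE never backtracks, and it calls the verifier once per rollout.

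**Theorem 3.2 (Exploration).** *Let Assumption 2.1 hold, let $K\ge2$, let the learner be isotropic, and let $N\in\mathbb N\cup\{\infty\}$. With probability at least $1-e^KH\sum_{m\le N}\tau_m^{K-1}$, the following hold until the end of the $N$-th exploratory rollout, or forever if there is none:*

*(i) No verdict is wrong.*

*(ii) Every rollout that is not exploratory is optimal.*

*(iii) The $m$-th training step has the correct label, and its loss exceeds $\tau_m^2$.*

The proof is in Appendix B. The theorem shows where the number four comes from. Reliability over an infinite run asks that $\sum_m\tau_m^{K-1}$ be small. Progress for every learner with finite total loss asks that $\sum_m\tau_m^2$ diverge. A schedule can meet both requirements exactly when $K\ge4$.

## 4 How Many Heads Are Needed?

### 4.1 Main Results

Consider the critic
$$V(s)=W\phi(s)+\widetilde W\psi(s),$$
where $\psi$ is any trainable backbone normalized so that $\|\psi(s)\|\le1$. Initially $W=W_0$ and $\widetilde W=0$. A training step on $(s,y)$ sets $x=(\phi(s),\psi(s))$ and performs
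$$[W,\widetilde W]\leftarrow[W,\widetilde W]-\tfrac12\,(V(s)-y\mathbf 1)\,x^\top. \tag{1}$$
The parameters of $\psi$ are updated by any optimizer from the gradient of the same squared loss. This learner is isotropic. Taking $\psi=0$ gives linear heads, which need $O(Kd)$ memory and $O(Kd)$ time per read or update.

**Theorem 4.1 (Four heads suffice).** *Let Assumption 2.1 hold, let $K\ge4$ and let $\delta\in(0,1)$. Run ACE with update (1) and constant tolerance $\tau$, where*
$$L=8D\Big(2+\frac{\ln(2/\delta)}K\Big),\qquad \tau=\Big(\frac{\delta}{4e^KHL}\Big)^{1/(K-3)} .$$
*With probability at least $1-\delta$, over the entire infinite run, no verdict is wrong and the number of suboptimal rollouts is at most*
$$\frac L{\tau^2}\le e^8L\Big(\frac{4HL}{\delta}\Big)^{2/(K-3)} .$$
*In particular, this number is $O(D)$ when $K\ge3+\ln(96HD/\delta)$.*

The bound does not depend on the vocabulary size or the range of the rewards. The order $D$ is optimal among all algorithms. To see this, take $\Sigma=I_D$, one prompt with $D$ one-token responses whose features are the basis vectors, and a uniformly random basis vector $\theta$. Any algorithm then fails at least $(D-1)/2$ times in expectation.

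For the converse, call a training rule for linear heads *span-preserving* if it changes each row of $W$ only within the span of the features trained on so far. This covers SGD with any step sizes, momentum, replay and exact least squares.

**Theorem 4.2 (Tightness).** *For each $K\ge2$ there are constants $c_K,D_K>0$ with the following property. Let $D\ge D_K$ and $H\ge3$. Run ACE with linear heads, any span-preserving rule, any tolerance schedule, and an actor that lists tokens in a fixed order. Suppose that the probability of a wrong verdict is at most $1/2$ on every instance that satisfies Assumption 2.1 with parameters $D$ and $H$.*

*(i) If $K\ge4$, then on some such instance ACE makes at least $c_KD(HD)^{2/(K-3)}$ suboptimal rollouts with probability at least $0.4$.*

*(ii) If $K\le3$, then for every $n$ there is such an instance on which ACE makes at least $n$ suboptimal rollouts with probability at least $0.4$.*

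The hard instances have large dimension and vocabulary. Their prompts are drawn independently of the critic. The two theorems are proved in Appendices C and D, and Table 1 summarizes them.

| Number of heads | Suboptimal rollouts |
|---|---|
| $K=2$ or $3$ | no bound in terms of $D$ and $H$ |
| $K=4$ | $\Theta(D^3H^2)$ |
| $K=5$ | $\Theta(D^2H)$ |
| fixed $K\ge4$ | $\Theta\big(D(HD)^{2/(K-3)}\big)$ |
| $K\ge3+\ln(96HD/\delta)$ | $\Theta(D)$ |

*Table 1: Worst-case cost of ACE with linear, span-preserving heads and reliable verdicts, at constant confidence.*

### 4.2 Further Analysis of the Multi-Head Critic

**Analysis of stronger learners.** Suppose a learner can suffer at most $C\tau^{-p}$ correctly labeled steps with loss above $\tau^2$. Then Theorem 3.2 gives a polynomial bound whenever $K>p+1$. SGD has $p=2$. Minimum-norm interpolation has $p=0$ and $C=d$, since it has zero loss on the span of its data. For that learner, two heads with $\tau=\delta/(e^2H(d+1))$ give at most $d$ suboptimal rollouts with probability at least $1-\delta$. This recovers the bound of Wen and Van Roy (2013), at the price of $d^2$ memory and dependence on $d$ in place of $D$.

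**Analysis of approximate realizability.** Suppose now that $Q^\star(s)$ differs from $\theta^\top\phi(s)$ by at most $\varepsilon$ at every prefix, with the rest of Assumption 2.1 unchanged. At each read, add fresh private noise $\nu\sim\mathcal N(0,\sigma^2I_K)$ to $W_0\phi(s)$. When training on $s$, reuse the noise from its most recent read.

**Theorem 4.3 (Robustness).** *Let $K\ge4$, $\delta\in(0,1)$ and $T\ge1$, and take $L$ from Theorem 4.1. Set*
$$\tau=\Big(\frac{\delta^2}{4e^{2K}HL}\Big)^{1/(K-3)},\qquad \sigma=\frac{\tau}{8\big(1+\sqrt{2\ln(T/\delta)}\big)} .$$
*If $\varepsilon\le\sigma/\sqrt T$, then with probability at least $1-3\delta$, during its first $T$ reads, ACE with update (1) issues no wrong verdict and completes at most $2L/\tau^2$ suboptimal rollouts.*

The proof is in Appendix E.

## 5 Related Work

### 5.1 Ensembles for exploration

Bootstrapped heads and randomized priors are due to Osband et al. (2016, 2018). Random network distillation (Burda et al., 2018) uses the error in fitting a random function as a novelty signal. Closest to our masking argument, Ciosek et al. (2020) show that on a fixed training set this error dominates the Gaussian posterior variance in expectation, whatever model fits the prior. Theorem 3.1 allows training points and queries to depend on the prior through the verdicts, and it holds for all queries simultaneously. Zanger et al. (2026) relate distillation errors to ensemble variance at infinite width.

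For linear bandits, Ash et al. (2022) obtain logarithmic ensemble sizes by re-randomizing, and they analyze persistent ensembles in the multi-armed case. Janz et al. (2026) analyze ensemble sampling with $\Theta(d\log T)$ members and show that $d/2$ can fail. Hwang and Oh (2026) reduce the size to $O(d\log d+d\log\log T)$ by refreshing the ensemble. These works allow noisy real-valued rewards, which we do not, so our results neither contradict nor subsume theirs.

### 5.2 Efficient exploration and adaptive robustness

Learners that must either be correct or abstain were formalized by Li et al. (2008). Wen and Van Roy (2013) and Du et al. (2020) explore deterministic systems with realizable $Q^\star$ by tracking constraints or past data explicitly. Our search follows their principle of pursuing uncertain actions, with the uncertainty test replaced by a few gradient-trained heads. Some restriction on reward noise is expected, since linear $Q^\star$ with random rewards is computationally hard even under deterministic transitions (Kane et al., 2022).

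The attack in Section 3.1 is an elementary relative of the attack of Hardt and Woodruff (2013) on linear sketches. Coupling with an ideal run whose answers reveal nothing secret is a standard device in robust streaming (Ben-Eliezer et al., 2020). Authenticating a value by a secret multiple of it is the idea behind homomorphic message authentication codes (Damgård et al., 2012). What is new here is that an ordinary ensemble already carries such a secret, by rotation symmetry. The SGD loss bound in Appendix C is classical (Cesa-Bianchi et al., 1996).

## 6 Conclusion and Future Work

Under deterministic integer rewards and linear realizability, agreement among four heads is a certificate that survives adaptive use, and it drives deep exploration with plain SGD. For ACE with linear gradient-trained heads, we determined the cost of every fixed ensemble size up to constants.

The threshold at four matches the plateau reported by Dai et al. Their algorithm differs from ours, so we do not claim to explain their measurements. Our lower bound concerns ACE and does not cover every possible use of three heads. It remains open whether a constant number of persistent heads can certify real-valued quantities, such as the success probability of the current policy.

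## References

- Ash, Zhang, Goel, Krishnamurthy and Kakade. Anti-concentrated confidence bonuses for scalable exploration. ICLR, 2022.
- Ben-Eliezer, Jayaram, Woodruff and Yogev. A framework for adversarially robust streaming algorithms. PODS, 2020.
- Burda, Edwards, Storkey and Klimov. Exploration by random network distillation. arXiv:1810.12894, 2018.
- Cesa-Bianchi, Long and Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Transactions on Neural Networks, 1996.
- Ciosek, Fortuin, Tomioka, Hofmann and Turner. Conservative uncertainty estimation by fitting prior networks. ICLR, 2020.
- Dai et al. CDE: Curiosity-driven exploration for efficient reinforcement learning in large language models. arXiv:2509.09675, 2025.
- Damgård, Pastro, Smart and Zakarias. Multiparty computation from somewhat homomorphic encryption. CRYPTO, 2012.
- Du, Lee, Mahajan and Wang. Agnostic Q-learning with function approximation in deterministic systems. NeurIPS, 2020.
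- Hardt and Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.
- Hwang and Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.
- Janz, Akhavan and Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- Kane, Liu, Lovett and Mahajan. Computational-statistical gaps in reinforcement learning. COLT, 2022.
- Li, Littman and Walsh. Knows what it knows: a framework for self-aware learning. ICML, 2008.
- Osband, Aslanides and Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.
- Osband, Blundell, Pritzel and Van Roy. Deep exploration via bootstrapped DQN. NeurIPS, 2016.
- Wen and Van Roy. Efficient exploration and value function generalization in deterministic systems. NeurIPS, 2013.
- Zanger, Wu, Van der Vaart, Böhmer and Spaan. On the equivalence of random network distillation, deep ensembles, and Bayesian inference. arXiv:2602.19964, 2026.

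## Appendix A: Proof for the Certification Theorem

We use Gaussian concentration in the following form. If $g$ is a standard Gaussian vector and $F$ is $1$-Lipschitz, then for $\lambda,t\ge0$,
$$\mathbb E\,e^{\lambda(F(g)-\mathbb EF(g))}\le e^{\lambda^2/2},\qquad \Pr\big(F(g)\ge\mathbb EF(g)+t\big)\le e^{-t^2/2}. \tag{2}$$

**Lemma A.1.** *Let $K\ge2$ and $\tau\in(0,1)$, and let $c$ be uniform on the sphere $\{|c|=1\}$. For any fixed line through the origin, the probability that $c$ is within $|\cdot|$-distance $\tau$ of the line is at most $\tau^{K-1}$.*

*Proof.* The distance equals $\sin\alpha$, where the angle $\alpha\in[0,\pi/2]$ has density proportional to $\sin^{K-2}\alpha$. Substituting $\sin\alpha=\tau\sin\omega$ gives
$$\int_0^{\arcsin\tau}\sin^{K-2}\alpha\,d\alpha=\tau^{K-1}\int_0^{\pi/2}\frac{\sin^{K-2}\omega\,\cos\omega}{\sqrt{1-\tau^2\sin^2\omega}}\,d\omega\le\tau^{K-1}\int_0^{\pi/2}\sin^{K-2}\omega\,d\omega. \qquad\square$$

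*Proof of Theorem 3.1.*

**Step 1: Hiding the all-ones direction.** Let $R$ be an independent, uniformly random orthogonal matrix. By isotropy, replacing $\mathcal A$ by $\mathcal A^R$ does not change the law of the interaction. Make this replacement and define
$$c=R^\top\mathbf 1,\qquad W'=R^\top W_0,\qquad M=c\,\theta^\top-W' .$$
The vector $c$ is uniform on $\{|c|=1\}$. Given $R$, the matrix $W'$ has the same law as $W_0$, so $W'$ is independent of $c$.

Let $U'=R^\top U$ be the output of the inner learner $\mathcal A$. At a correctly labeled training step, this learner receives
$$R^\top z=c\,Q^\star(s)-W'\phi(s)=M\phi(s).$$
Define the error $e(s)=U'(s)-M\phi(s)$. For every integer $y$,
$$|V(s)-y\mathbf 1|=\big|e(s)+(Q^\star(s)-y)\,c\big|. \tag{3}$$

**Step 2: An ideal run.** Let $\Omega$ denote the randomness of the user and of $\mathcal A$. Define an ideal run as follows. A read returns $Q^\star(s)$ if $|e(s)|\le\tau$, and $\perp$ otherwise. A training step gives $\mathcal A$ the pair $(s,M\phi(s))$. For the fixed instance, this run is a function of $(M,\Omega)$ alone.

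Suppose the real and ideal runs agree before some read.

- If $|e(s)|\le\tau$, then by (3) and $\tau<1/2$ both runs return $Q^\star(s)$.
- If $|e(s)|>\tau$, the ideal run abstains, and the real run either abstains or is wrong.

Honesty ensures that the training steps also agree. The two runs therefore coincide until the first wrong verdict, and that verdict occurs at an ideal abstention.

Let $e_i$ and $\tau_{(i)}$ be the error and the tolerance at the $i$-th ideal abstention. The budget gives $\sum_i\tau_{(i)}^{K-1}\le\beta$. By (3), a wrong verdict at that read means $|e_i+\Delta c|\le\tau_{(i)}$ for some nonzero integer $\Delta$. Here $e_i\ne0$. Dividing by $\Delta$ shows that $c$ is within distance $\tau_{(i)}$ of the line $\mathbb Re_i$.

Let $\mathcal B$ be the event that $c$ is within distance $\tau_{(i)}$ of $\mathbb Re_i$ for some $i$. It suffices to show that $\Pr(\mathcal B)\le e^K\beta$.

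**Step 3: A change of measure.** Let $\Pr_0$ be the law under which $c$, $M$ and $\Omega$ are independent, $c$ and $\Omega$ have their original laws, and the rows of $M$ are i.i.d. $\mathcal N(0,\Sigma)$. Given $(M,\Omega)$, the lines and tolerances are fixed. Lemma A.1 and a union bound give
$$\Pr\nolimits_0(\mathcal B\mid M,\Omega)\le\beta. \tag{4}$$

Under the true law, given $c$, the rows of $M$ are independent and row $j$ is $\mathcal N(c_j\theta,\Sigma)$. Put $b^2=\theta^\top\Sigma^{-1}\theta\le1$ and $\mu=M\Sigma^{-1}\theta$. Since $\|c\|^2=K$, the likelihood ratio is
$$\Lambda=\exp\big(c^\top\mu-Kb^2/2\big)\le\bar\Lambda:=\exp\big(\sqrt K\,\|\mu\|-Kb^2/2\big).$$
The upper bound $\bar\Lambda$ depends only on $M$. Under $\Pr_0$, the vector $\mu$ has the law of $bg$ with $g\sim\mathcal N(0,I_K)$. Using (2) and $\mathbb E\|g\|\le\sqrt K$, we get $\mathbb E_0\bar\Lambda\le e^{Kb}$. Combining this with (4),
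$$\Pr(\mathcal B)=\mathbb E_0[\Lambda\,\mathbb 1_{\mathcal B}]\le\beta\,\mathbb E_0\bar\Lambda\le e^K\beta. \qquad\square$$

## Appendix B: Proof for the Exploration Theorem

Regard ACE, the actor and the source of prompts together as one user, stopped at the end of the $N$-th exploratory rollout.

**Budget.** Each step of a rollout stops reading at its first abstention. A rollout therefore has at most $H$ abstentions, and at most $H-1$ of them precede any given read. Hence the user has budget $H\sum_{m\le N}\tau_m^{K-1}$.

**Honesty.** Suppose no verdict has been wrong. Let $s^\dagger$ be the last prefix with verdict $\perp$ in a rollout, or the prompt if there is none. From $s^\dagger$ onward, every step reads all children, receives their true values, and moves to a child of largest value. Such a step preserves $Q^\star$. The final reward is therefore $r=Q^\star(s^\dagger)$. Thus exploratory rollouts supply correct labels, and all other rollouts are optimal.

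Theorem 3.1 now gives (i), and (ii) follows. The heads do not change during a rollout. In the $m$-th exploratory rollout, the verdict at $s^\dagger$ was $\perp$, so $|V(s^\dagger)-r\mathbf 1|>\tau_m$. This proves (iii). $\square$

## Appendix C: Proof for Sufficiency of Four Heads

*Proof of Theorem 4.1.* Let $E=[W-\mathbf 1\theta^\top,\ \widetilde W]$. At a correctly labeled step, the residual $\rho=V(s)-y\mathbf 1$ equals $Ex$, whatever the current backbone is. Update (1) replaces $E$ by $E-\frac12\rho x^\top$. Since $\|x\|^2\le2$, the squared Frobenius norm $\|E\|_F^2$ decreases by
$$\rho^\top Ex-\tfrac14\|\rho\|^2\|x\|^2\ge\tfrac12\|\rho\|^2=\tfrac K2|\rho|^2. \tag{5}$$
The total loss of any correctly labeled sequence is therefore at most $2\|W_0-\mathbf 1\theta^\top\|_F^2/K$.

We have $\|\theta\|^2\le\|\Sigma\|_{\rm op}\le D$. By (2), with probability at least $1-\delta/2$,
$$\|W_0\|_F\le\sqrt{KD}+\sqrt{2D\ln(2/\delta)} .$$
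On this event the total loss is at most
$$2D\Big(2+\sqrt{2\ln(2/\delta)/K}\Big)^2\le L .$$

Note that $\tau<1/e$. Apply Theorem 3.2 with $N=\lfloor L/\tau^2\rfloor+1\le2L/\tau^2$. Its failure probability is at most $2e^KHL\tau^{K-3}=\delta/2$.

Outside the two failure events, completing $N$ exploratory rollouts would incur total loss greater than $N\tau^2>L$, which is impossible. So there are at most $L/\tau^2$ exploratory rollouts, and the conclusions of Theorem 3.2 hold forever. The displayed bound follows from $2K/(K-3)\le8$.

Finally, if $K\ge3+\ln(96HD/\delta)$, then $L\le24D$ and $(4HL/\delta)^{2/(K-3)}\le e^2$. $\square$

## Appendix D: Proof for the Tightness Theorem

**Lemma D.1.** *For each $K\ge2$ there is a constant $C=C_K$ with the following property. Consider ACE as in Theorem 4.2, with $H\ge3$. For every $n$ there are an instance satisfying Assumption 2.1, with*
$$\operatorname{tr}\Sigma\le C+800\sum_{m\le n}\tau_m^2,$$
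*and a random sequence of prompts, independent of the critic, such that:*

*(a) With probability at least $0.9$, either a verdict is wrong or the first $n$ rollouts are all suboptimal.*

*(b) A verdict is wrong with probability at least $0.9\big(1-\exp(-\frac HC\sum_{m\le n}\tau_m^{K-1})\big)$.*

*Proof.*

**Features and prior.** The matrix $\Sigma$ is diagonal, with three blocks.

- One *reward* coordinate $f_0$ has variance $1$. We set $\theta=f_0$.
- A *probe* block of $K$ coordinates has variance $a^2$ in each coordinate.
- The *filler* coordinates $f_1,\dots,f_{2n}$ have variances $400\,\tau_{\lceil i/2\rceil}^2$.

The trace is $1+Ka^2+800\sum_{m\le n}\tau_m^2$.

Let $P$ be the $K\times K$ probe block of $W_0$. A square Gaussian matrix is almost surely invertible. We can therefore choose $a$ and $\kappa\ge1$, depending only on $K$, so that with probability at least $0.95$,
$$2\le|Pv|\le2\kappa\qquad\text{whenever }\|v\|=1. \tag{6}$$

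Call filler $i$ *large* if $|W_0f_i|>\tau_{\lceil i/2\rceil}$. These events are independent. By the Chernoff bound, each fails with probability
$$\Pr(\chi_K^2\le K/400)\le(e/400)^{K/2}<0.01 .$$
Hence, except with probability at most $\sum_{m\ge1}4^m(0.01)^{m+1}<0.05$,
$$\text{for every }m\le n,\text{ at least }m\text{ of the first }2m\text{ fillers are large.} \tag{7}$$
Condition on a matrix $W_0$ that satisfies (6) and (7). This event has probability at least $0.9$.

**Prompts.** Let $G=\lfloor(H-1)/2\rfloor\ge H/4$. For the $m$-th prompt, put
$$\tau=\tau_m,\qquad\eta=\frac{\tau^2}{4\kappa},\qquad J=\Big\lfloor\frac{\tau}{2\eta}\Big\rfloor+1 .$$
Draw independent uniform unit vectors $v_1,\dots,v_G$ in the probe block. The tree consists of $G$ stages of two tokens each, followed by one last token.

- In stage $i$, the current node has $J$ children with features $j\eta v_i$, listed in the order $j=1,\dots,J$. Child $j$ has a single child, with feature $j\eta v_i/\tau$.
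- After stage $G$, the current node has $2n$ leaves. Their features are $f_1,\dots,f_{2n}$ and their rewards are $0$.
- The root has one additional child, listed last. It is a leaf with feature $f_0$ and reward $1$.

Since $J\eta\le\tau/2+\eta\le\tau$, all features have norm at most $1$. Every prefix other than the additional leaf has value $0$, so Assumption 2.1 holds. The depth is $2G+1\le H$. Prompts after the $n$-th repeat the $n$-th.

**Proof of (a).** We show by induction that, as long as no verdict is wrong, rollout $m\le n$ is exploratory, earns reward $0$ and trains on a filler.

By the induction hypothesis and span preservation, the probe block of $W$ still equals $P$, and the tolerance is $\tau=\tau_m$. In stage $i$, a child with $j\eta|Pv_i|\le\tau$ has verdict $0$. By (6), $J\eta|Pv_i|>\tau$, so some child violates this inequality. The first such child does not have verdict $0$. Its verdict is therefore $\perp$, and the rollout moves there.

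For this index $j$ we have $\tau<j\eta|Pv_i|\le\tau+\tau^2/2$. At the only child of this node, the heads take the value $w=j\eta Pv_i/\tau$, and
$$1<|w|\le1+\tau/2. \tag{8}$$
The verdict there is again not $0$, so it is $\perp$.

At the last level, at most $m-1$ fillers have been trained on. By (7), some large filler among the first $2m$ is untouched. Its head vector has root mean square greater than $\tau_m$, so its verdict is not $0$. The scan therefore stops at a filler with verdict $\perp$. That filler is the last abstention of the rollout, and it is the prefix trained on. This completes the induction and proves (a).

**Proof of (b).** Call stage $i$ of prompt $m$ a *hit* if
$$\left|\frac{Pv_i}{|Pv_i|}-\mathbf 1\right|\le\frac{\tau_m}{2}.$$
If no earlier verdict was wrong, then at a hit (8) gives $|w-\mathbf 1|\le\tau_m$. The verdict is then $1$, which is wrong.

With respect to the uniform distribution on unit vectors $\omega$, the direction of $Pv_i$ has density $|\det P|^{-1}\|P^{-1}\omega\|^{-K}$. By (6), this is at least $\kappa^{-K}$. A spherical cap of radius $\tau_m/2$ has measure at least a constant, depending on $K$, times $\tau_m^{K-1}$.

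Given $W_0$, the hits are thus independent events with probabilities at least $c'_K\tau_m^{K-1}$, for some $c'_K>0$. Each prompt has at least $H/4$ stages. Taking $C\ge\max\{1+Ka^2,\ 4/c'_K\}$ proves (b) and the trace bound. $\square$

*Proof of Theorem 4.2.* Call $n$ *admissible* if $C+800\sum_{m\le n}\tau_m^2\le D$. Apply Lemma D.1 to an admissible $n$. Wrong verdicts have probability at most $1/2$. Part (a) therefore gives $n$ suboptimal rollouts with probability at least $0.4$. Part (b) gives
$$\sum_{m\le n}\tau_m^{K-1}\le C/H, \tag{9}$$
because $0.9(1-e^{-1})>1/2$.

If every $n$ is admissible, both claims follow. Otherwise, let $n$ be the largest admissible integer, which exists when $D_K$ is large enough. Since $\tau_{n+1}^2<1/4$, for large enough $D_K$ we have
$$\sum_{m\le n}\tau_m^2\ge\frac{D-C}{800}-\frac14\ge\frac D{1600} .$$

If $K\le3$, then $\tau_m^{K-1}\ge\tau_m^2$. This contradicts (9) once $D_K>1600\,C$. So every $n$ is admissible, which proves (ii).

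If $K\ge4$, Hölder's inequality and (9) give
$$\frac D{1600}\le n^{\frac{K-3}{K-1}}\Big(\frac CH\Big)^{\frac2{K-1}} .$$
Rearranging yields $n\ge c_KD(HD)^{2/(K-3)}$, which proves (i). $\square$

## Appendix E: Proof for the Robustness Theorem

**Certification.** Consider an honest user with budget $\beta$ who makes at most $T$ reads. Use the notation of Appendix A. For the $t$-th read of the ideal run, at prefix $s_t$ and with noise $\nu_t$, define
$$\varepsilon_t=Q^\star(s_t)-\theta^\top\phi(s_t),\qquad \xi_t=\varepsilon_tc-R^\top\nu_t .$$
The inner learner's target for this read is $M\phi(s_t)+\xi_t$. Define the error as $U'(s_t)-M\phi(s_t)-\xi_t$, and define the ideal run from these targets and errors. If it makes fewer than $T$ reads, set $\varepsilon_t=0$ for the remaining indices.

Identity (3) and Step 2 of Appendix A are unchanged. The ideal run is now a function of $(M,\Omega,\xi_1,\dots,\xi_T)$.

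Extend $\Pr_0$ by making the $\xi_t$ i.i.d. $\mathcal N(0,\sigma^2I_K)$ and independent of everything else. As in (4), $\Pr_0(\mathcal B)\le\beta$. Under the true law, given $c$ and the past, $\xi_t$ is $\mathcal N(\varepsilon_tc,\sigma^2I_K)$. The likelihood ratio is therefore
$$\Lambda_T=\Lambda\prod_{t\le T}\exp\Big(\frac{\varepsilon_t\,c^\top\xi_t}{\sigma^2}-\frac{K\varepsilon_t^2}{2\sigma^2}\Big).$$
Under $\Pr_0$, the $t$-th factor has conditional second moment $\exp(K\varepsilon_t^2/\sigma^2)$, and $\mathbb E_0\Lambda^2=e^{Kb^2}$. Hence
$$\mathbb E_0\Lambda_T^2\le\exp\big(K+KT\varepsilon^2/\sigma^2\big)\le e^{2K}.$$
By Cauchy–Schwarz, a wrong verdict has probability at most $e^K\sqrt\beta$.

**Progress.** By (2) and a union bound, with probability at least $1-\delta$ all $T$ noise vectors satisfy $|\nu_t|\le\tau/8$. Also $\varepsilon\le\tau/8$. At a correctly labeled training step, the residual is then $\rho=Ex+\zeta$ with $|\zeta|\le\tau/4<|\rho|/4$. The decrease in (5) becomes at least
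$$\|\rho\|^2-\tfrac14\|\rho\|^2-\tfrac12\|\rho\|^2=\tfrac14\|\rho\|^2 .$$
On the event of probability at least $1-\delta/2$ from Appendix C, the total loss is thus at most $2L$.

Stop ACE after $T$ reads or after $N=\lfloor2L/\tau^2\rfloor+1\le4L/\tau^2$ exploratory rollouts, whichever comes first. By Appendix B, this is an honest user with budget
$$\beta\le4HL\tau^{K-3}=\delta^2e^{-2K}.$$
A wrong verdict therefore has probability at most $\delta$. Outside the three failure events, every exploratory rollout incurs loss greater than $\tau^2$, so fewer than $N$ of them are completed. All other completed rollouts are optimal. $\square$
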